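# Near-Optimal On-line Transmission of Non-FIFO Packets from a Simulator: An Efficient Approximation Scheme and a Three-User Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packets with arbitrary hard deadlines arrive at random at a slotted transmitter, which must minimize its expected energy without seeing the future. Traffic and channel may be arbitrarily correlated, and their law is available only through a simulator. Dynamic programming has a state space exponential in the longest life time $\Delta$. We give a scheduler that meets every deadline and uses $\Delta^2(\log_2 4\Delta)^{\mathrm{poly}(1/\varepsilon)}$ operations per slot. For a fixed number of users, and marginal power within a constant factor of $r^{\alpha-1}$ with $\alpha>1$, its expected energy is at most $1+\varepsilon$ times that of the best causal scheduler. The same guarantee is obtained for one AWGN link under Shannon's formula, provided the traffic can be carried at a bounded peak rate. Bounded fading on that link adds an error of $\varepsilon$ per slot. Finally, we consider three users with quadratic costs and random linear terms, a case the scheme covers with the same additive error. There, $2^{(1/\varepsilon)^{\Omega(1)}}$ simulator calls are necessary.

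## I. Introduction

Transmission power is convex in the rate, so a transmitter saves energy by sending slowly. Deadlines limit this saving, and so does uncertainty, since data that are held back may collide with later arrivals. When applications with different delay requirements share a link, a later packet may also be due earlier. Such packets are called non-FIFO.

The off-line problem is well understood. A common deadline was treated in [1] and FIFO deadlines in [2], [3]. Zhou and Liu [4] solved the non-FIFO case by repeatedly removing an interval of largest rate, which is also the method of Yao, Demers and Shenker [5]. Without statistics, on-line schedulers for the power function $r^\alpha$ come within a constant factor of the off-line energy [5], and no deterministic one beats $e^{\alpha-1}/\alpha$ [6]. With statistics, the optimal causal scheduler solves a Markov decision process [7]. Its state records the backlog for every deadline, so the number of states is exponential in $\Delta$. Correlated traffic enlarges it further.

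The closest algorithmic work is by Cetin, Chen and Goldberg [8] and by Zhang and Jaillet [9]. They run a stochastic gradient method over policies and evaluate it recursively, only at the histories that are needed. We use this idea, together with the stored table and subsampled sums of [8]. Their guarantees are additive and assume bounded data. Reference [8] treats packing constraints, which can always be met by rejecting requests. Reference [9] couples consecutive stages through the objective, with bounds that depend on the diameter and Lipschitz constant of a stage. In our problem every bit must be delivered on every sample path, the sizes are unbounded, and one decision affects $\Delta$ slots.

In this paper, we show that the optimal causal energy can nevertheless be approached efficiently. We first prove that some near-optimal causal schedule finishes each packet early and sends it at a bounded multiple of its average rate. Both margins are independent of $\Delta$ and of the law (Theorem 1). We then remove the deadline constraints by a change of variables. This gives an efficient polynomial-time approximation scheme for costs of polynomial growth (Theorem 2), which we transfer to the AWGN link under a peak-rate assumption (Theorem 3). We know of no published polynomial-time approximation scheme for this problem. Finally, we use nested non-FIFO packets as stacks to show that the exponential dependence on $1/\varepsilon$ in Theorem 2 is unavoidable for three users (Theorem 4).

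## II. System Model

### A. Data Flow Model

There are $U$ users and $T$ slots, where slot $t\in\{0,\dots,T-1\}$ is $[t,t+1)$. Packet $i$ has a user $l_i$, an integer arrival instant $a_i$, an integer deadline $d_i\le T$ and a size $B_i\ge0$. Its life time $L_i=d_i-a_i$ lies in $[1,\Delta]$, and its slots are $\mathcal L_i=\{a_i,\dots,d_i-1\}$. No order is imposed on the deadlines. Packets with equal $(l_i,a_i,d_i)$ are merged and empty packets are ignored.

**Definition 1.** The *average rate* of packet $i$ is $\rho_i=B_i/L_i$. Put $A_t=\sum_{i:\,t\in\mathcal L_i}\rho_i$.

At the start of slot $t$ the transmitter receives an observation from a countable alphabet. It determines the new packets and the power-rate function of that slot. A *history* is the sequence of observations up to some slot. The joint law of the observations is arbitrary.

**Definition 2.** A *simulator call* takes a prefix of an observed or previously simulated history. It returns an independent sample of the next $\Delta$ observations, conditioned on that prefix.

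We charge unit cost for real arithmetic (including powers and logarithms), a table look-up, a random index, and an evaluation of the marginal power.

### B. Transmission Model

Sending at rates $\mathbf r=(r^1,\dots,r^U)$ in slot $t$ costs energy $f_t(\mathbf r)$. The function $f_t$ is convex and continuously differentiable, with $f_t(\mathbf 0)=0$. Writing $r=\sum_l r^l$, we assume

$$r^{\alpha-1}\le \partial_l f_t(\mathbf r)\le\Gamma\,(r+b)^{\alpha-1}\tag{1}$$

for fixed $\alpha>1$, $\Gamma\ge1$ and $b\ge0$. Monomial costs with a channel gain in a bounded range satisfy (1) with $b=0$, after scaling. Shannon's formula is treated in Section III-C.

### C. Problem Formulation

A *schedule* sends $x_{i,t}\ge0$ units of packet $i$ in slot $t\in\mathcal L_i$, with $\sum_t x_{i,t}=B_i$ on every sample path. It is *causal* if $x_{i,t}$ depends only on the history up to slot $t$. Its rates are $r^l_t=\sum_{i:\,l_i=l}x_{i,t}$. Put

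$$J(x)=\mathbb E\sum_t f_t(\mathbf r_t),\qquad \mathrm{OPT}=\inf_{x\text{ causal}}J(x).$$

The infimum allows full knowledge of the law and unlimited computation. We assume that it is finite.

Fix $\varepsilon\in(0,1)$ and let

$$\beta=\frac{\alpha}{\alpha-1},\qquad Q=\frac{2U\Gamma}{\varepsilon},\qquad Z^\alpha=\mathrm{OPT}+b^\alpha T,\qquad \lambda=\log_2 4\Delta .$$

We may assume $Z>0$. The letter $c$ denotes constants that depend only on $\alpha$. For an array $y$, let $\|y\|=\big(\mathbb E\sum_t(\sum_i|y_{i,t}|)^\alpha\big)^{1/\alpha}$. We use the same notation for scalar sequences, and write $\|\cdot\|_\beta$ when the exponent is $\beta$.

By (1), convexity and Hölder's inequality, nonnegative arrays $x,x'$ satisfy

$$\|x\|^\alpha\le\alpha J(x),\qquad J(x')\le J(x)+\Gamma(\|x'\|+Z)^{\alpha-1}\Big\|\sum_l(r'^{\,l}-r^l)^+\Big\|.\tag{2}$$

We use two classical facts.

- *The Hardy–Littlewood inequality.* Let $Mp_t$ be the largest average of $|p|$ over an interval of slots containing $t$. Then $M$ is bounded on $\ell^s$ for every $s>1$.
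- *Feasibility of earliest deadline first (EDF)* [10]. Suppose that, for every interval, the packets whose life times lie inside it have total size at most the integral of $w$ over it. Then EDF at rate $w$ meets all deadlines.

**Lemma 1.** Let $z=\sum_j z_j$, where the sequence $z_j\ge0$ is supported in an interval $I_j$. Replacing each $z_j$ by its average on $I_j$ multiplies $\|z\|$ by at most $c$. In particular, $\|A\|\le cZ$.

*Proof:* The inner product of the new sum with any $p\ge0$ is at most $\sum_t z_tMp_t$. Apply Hölder's inequality and the bound on $M$. For the last claim, take $z_i=x_{i,\cdot}$ in a near-optimal schedule. □

**Lemma 2.** In place of (1), suppose $\psi(r)\le\partial_lf_t(\mathbf r)\le\varphi(r)$, where $\psi$ and $\varphi$ are continuous and nondecreasing and $y\psi(y)$ is convex. Every causal schedule can be changed causally, without raising its energy on any path, so that the following holds. If $q>0$ units of arrived data with deadlines at most an integer $D$ remain after slot $t$, then

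$$\psi\big(q/(D-t-1)\big)\le\varphi(r_t).$$

*Proof:* See Appendix A. □

## III. The Near-Optimal On-line Policy

### A. Structure of Near-Optimal Schedules

An optimal schedule may send a whole packet in its last slot. The next theorem shows that such behavior can be given up at little cost. For the off-line optimum, the effect of shortening deadlines was studied in [11]. Here the change must be causal.

**Theorem 1.** Assume (1), and let $m$ be the least even integer above $cQ^\beta$, for a sufficiently large $c$. There is a causal schedule $x^*$ with $J(x^*)\le\mathrm{OPT}+\varepsilon Z^\alpha/2$ such that, on every path,

1. $x^*_{i,t}\le2^m\rho_i$, and
2. $x^*_{i,t}=0$ whenever $d_i-t\le2^{-m}L_i$.

*Proof:* See Appendix B. □

We now eliminate the constraints. Let $n_{i,t}=d_i-t-1$ be the number of slots of packet $i$ after slot $t$.

**Definition 3.** A *control* is a causal real array $u_{i,t}$, $t\in\mathcal L_i$, that vanishes when $n_{i,t}=0$. It is *bounded* if $|u_{i,t}|\le2^m\rho_i$. Put

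$$x_{i,t}(u)=\rho_i+u_{i,t}-\sum_{s=a_i}^{t-1}\frac{u_{i,s}}{n_{i,s}},\qquad\Phi(u)=J\big(x(u)^+\big).\tag{3}$$

Thus $u_{i,t}$ is borrowed evenly from the later slots, and $\sum_tx_{i,t}(u)=B_i$ for every $u$. Sending the smaller of $x_{i,t}(u)^+$ and the unsent part of packet $i$ therefore meets every deadline, with expected energy at most $\Phi(u)$. The function $\Phi$ is convex, because $f_t$ is convex and nondecreasing in each rate.

In slot $t$ we use the probability weights $\mu_i=\rho_i/A_t$ on the packets with $t\in\mathcal L_i$. With $m'=m/(m-1)$, define a norm, its dual and a potential by

$$|\theta|_t=\Big(\sum_i\mu_i\theta_i^m\Big)^{1/m},\qquad |u|_t^*=\Big(\sum_i\mu_i|u_i/\mu_i|^{m'}\Big)^{1/m'},\qquad\Psi_t(\theta)=\frac{|\theta|_t^\beta}{\beta}.$$

**Lemma 3.** There is a bounded control $u^*$ with $x(u^*)=x^*$ and $\mathbb E\sum_t(|u^*_t|^*_t)^\alpha\le cm^\alpha Z^\alpha$.

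*Proof:* Let $o_{i,t}=\sum_{s\ge t}x^*_{i,s}/(d_i-t)$ and $u^*_{i,t}=x^*_{i,t}-o_{i,t}$. The sum is the unsent part of the packet, so $u^*$ is causal. It is bounded by property 1. Since $o_{i,a_i}=\rho_i$ and $o_{i,t+1}=o_{i,t}-u^*_{i,t}/n_{i,t}$, we have $x(u^*)=x^*$.

If $2^{-j-1}L_i<d_i-t\le2^{-j}L_i$, then $o_{i,t}$ is at most twice the average of $x^*_{i,\cdot}$ over the last $\lfloor2^{-j}L_i\rfloor$ slots of $\mathcal L_i$. By property 2, only $0\le j<m$ contribute. Applying Lemma 1 for each $j$ gives $\|u^*\|\le cmZ$. Finally, $|u^*_{i,t}/\mu_i|\le2^mA_t$, so

$$|u_t^*|^*_t\le(2^mA_t)^{1/m}\Big(\sum_i|u^*_{i,t}|\Big)^{1-1/m}\le2A_t+2\sum_i|u^*_{i,t}|.\qquad\square$$

### B. The Transmission Scheduler

Let $\nu=\min(2,\beta)$. With sufficiently large constants $c_1,c_2$ depending on $\alpha$, set

$$H=\frac{c_1m^\alpha}{\varepsilon},\qquad K=\Big\lceil\big(c_2m(H\Gamma)^{\nu+1}\big)^{\frac1{\nu-1}}\Big\rceil,\qquad\eta=\frac HK,\qquad n=\Big\lceil\big(4^m\lambda/\eta^2\big)^{\frac1{\nu-1}}\Big\rceil.$$

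Then $K$ is polynomial in $Q$, and $\eta\Gamma\le1$.

**Definition 4.** Cut $\{1,\dots,\Delta\}$ into consecutive blocks. The block starting at $j$ has $\max(1,\lfloor j/n\rfloor)$ elements, except that the last may be shorter. There are $S\le cn\lambda$ blocks. A *lag sample* $\omega$ picks one element of each block, uniformly and independently. It sets $\omega_j$ to the block size at the picked elements and to $0$ elsewhere, so that $\mathbb E\omega_j=1$.

**Algorithm 1 (The On-line Scheduler).**

1. Draw independent lag samples $\omega^k,\tilde\omega^k$ for $k=1,\dots,K$. For a history $h$, let $h[k]$ be $h$ extended by one simulator call. This call is made when first needed, and its result is stored under $(h,k)$.

2. For a history $h$ ending in slot $t$, set $\theta^1(h)=0$. Given $\theta^k(h)$, let $z^k(h)=\nabla\Psi_t(\theta^k(h))$. Obtain $u^k(h)$ by clipping coordinate $i$ of $z^k(h)$ to $[-2^m\rho_i,2^m\rho_i]$.

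3. Along a path, write $u^k_s$ for $u^k$ at the prefix ending in slot $s$, and define
$$\hat x_{i,s}=\rho_i+u^k_{i,s}-\sum_{j=1}^{s-a_i}\omega^k_j\frac{u^k_{i,s-j}}{n_{i,s-j}},\qquad\pi_{i,s}=\mathbf 1\{\hat x_{i,s}>0\}\,\partial_{l_i}f_s(\hat{\mathbf r}_s),$$
$$g_{i,t}=\pi_{i,t}-\frac1{n_{i,t}}\sum_{j=1}^{n_{i,t}}\tilde\omega^k_j\,\pi_{i,t+j}.$$
Here $\hat{\mathbf r}$ denotes the rates of $\hat x^+$, and $g_{i,t}=0$ if $n_{i,t}=0$.

4. Evaluate $g_{i,t}$ along $h[k]$. Put $G^k_i(h)=g_{i,t}$ if $g_{i,t}\,(z^k_i(h)-u^k_i(h))\ge0$, and $G^k_i(h)=0$ otherwise. Set $\theta^{k+1}(h)=\theta^k(h)-\eta G^k(h)$.

5. In each slot $t$, compute $\bar u=K^{-1}\sum_{k\le K}u^k$ at the observed history by recursion on Steps 2–4. Send the smaller of $x_{i,t}(\bar u)^+$ and the unsent part of packet $i$.

In words, each packet compares the present marginal power with its average over a simulated future, and shifts data toward the cheaper side. Steps 2–4 are mirror descent [12] on $\Phi$. The masking in Step 4 is a coordinatewise form of the constraint reduction in [13].

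**Theorem 2.** Under (1), Algorithm 1 is causal and meets every deadline on every path. Its expected energy, averaged also over its own randomness, is at most

$$\mathrm{OPT}+\varepsilon\,(\mathrm{OPT}+b^\alpha T).\tag{4}$$

It makes $\lambda^{P}$ simulator calls and $\Delta^2\lambda^{P}$ operations per slot, where $P$ is a polynomial in $U\Gamma/\varepsilon$ that depends only on $\alpha$.

*Proof:* See Appendix C. □

Since $\lambda^P\le2^{P^2}2^{(\log_2\lambda)^2}$, the time per slot is $2^{\mathrm{poly}(1/\varepsilon)}\Delta^{2+o(1)}$ for fixed $\alpha,\Gamma,U$. It does not depend on $T$ or on the law. For $b=0$, the guarantee is $(1+\varepsilon)\mathrm{OPT}$.

### C. The AWGN Link

Let $U=1$. In suitable units, Shannon's formula reads $f_t(r)=N_t(e^r-1)$, where $N_t$ is the noise-to-gain ratio. We assume $N_t\in[1,\Lambda]$, so that $\Lambda=1$ is the time-invariant channel of [4].

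Let $W(s,D)$ be the total size of the packets with $s\le a_i$ and $d_i\le D$. The traffic has *peak rate* $\bar r$ if always $W(s,D)\le\bar r(D-s)$. Equivalently, it can be carried at rate $\bar r$. This restricts the traffic, not the scheduler.

**Theorem 3.**

(a) Fix $\bar r$ and $\Lambda$. For traffic of peak rate $\bar r$, there is a causal scheduler that meets every deadline and makes $\lambda^{\mathrm{poly}(1/\varepsilon)}$ simulator calls and $\Delta^2\lambda^{\mathrm{poly}(1/\varepsilon)}$ operations per slot. Its expected energy is at most $(1+\varepsilon)\mathrm{OPT}$ if $\Lambda=1$, and at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon T$ in general.

(b) Without a bound on the peak rate, no scheduler with a bounded number of simulator calls guarantees a ratio below $25/24$, even for $\Lambda=1$ and $T=2$.

*Proof:* See Appendix D. □

### D. The Dependence on the Accuracy

**Theorem 4.** Let $U=3$ and $f_t(\mathbf r)=r^2/2+\sum_l\gamma_{l,t}r^l$ with random $\gamma_{l,t}\in[0,1]$, so that (1) holds with $\alpha=2$ and $\Gamma=b=1$. There is $c_0>0$ such that the following holds for all small $\varepsilon$. A scheduler that knows the law only through the simulator, and achieves (4) for every such law with $T\le1/\varepsilon$, needs at least $2^{(1/\varepsilon)^{c_0}}$ calls in the first slot in the worst case.

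*Proof:* See Appendix E. □

For this class, Theorems 2 and 4 show that the required number of calls is $2^{(1/\varepsilon)^{\Theta(1)}}$.

## IV. Conclusion

Given a simulator, the optimal causal energy for non-FIFO packets can be approached in nearly quadratic time per slot, whatever the correlations. This holds under (1), and for the AWGN link under the assumptions of Theorem 3. The constants are far too large for direct use, and for three users the exponential dependence on the accuracy cannot be removed. We have not determined whether a dependence polynomial in $1/\varepsilon$ is possible for one or two users.

## Appendix A: Proof of Lemma 2

Symbols introduced in an appendix are local to it.

Go through the pairs $(t,D)$ with $t+2\le D\le t+\Delta$ in lexicographic order. Larger $D$ give weaker conditions. Let $y_s$ be the part of the $q$ units that is currently scheduled in slot $s$, for $t<s<D$.

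Send a fraction $\chi$ of the remainder of each of these packets in slot $t$, and multiply their later transmissions by $1-\chi$. On every path, the derivative of the energy in $\chi$ is at most

$$q\,\varphi(r_t+\chi q)-\sum_sy_s\,\psi\big((1-\chi)y_s\big)\le q\Big[\varphi(r_t+\chi q)-\psi\Big(\frac{(1-\chi)q}{D-t-1}\Big)\Big],$$

by Jensen's inequality. Increase $\chi$ from $0$ until the bracket is nonnegative or $\chi=1$. The energy does not increase, and $\chi$ is known in slot $t$. Later moves neither lower $r_t$ nor raise $q$, so the inequality obtained for $(t,D)$ persists. □

## Appendix B: Proof of Theorem 1

Take a causal schedule of cost at most $\mathrm{OPT}+\varepsilon Z^\alpha/4$. Apply Lemma 2 with the two bounds in (1), and put $\kappa=\Gamma^{\beta-1}$. View the schedule in continuous time, with constant rates within each slot. For real $\tau<D$, the data that have arrived by $\tau$, are due by $D$ and are unsent at $\tau$ then amount to at most

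$$\kappa\,(r(\tau)+b)(D-\tau).\tag{5}$$

Let $\delta\in(0,1)$. We treat each user $l$ separately. Put $w=r^l+\delta(r+b)$ on $[0,T)$ and $w=0$ elsewhere.

**Step 1: finishing early.** Define $\gamma$ by $\ln(1/(4\gamma))=2\kappa/\delta$, and let $e_i=d_i-2\gamma L_i$. We claim that EDF at rate $w$, ordered by the $e_i$, finishes each packet by $e_i$.

Fix $s<D\le T$, and consider the packets of user $l$ with $a_i\ge s$ and $e_i\le D$. Let $z_i$ be the part of packet $i$ that is unsent at $D$. For $a_i\le\tau\le D-2\gamma L_i$ we have $d_i\le D+(D-\tau)$. Hence (5) gives

$$\sum_iz_i\,\mathbf 1\{a_i\le\tau\le D-2\gamma L_i\}\le2\kappa\,(r(\tau)+b)(D-\tau).$$

Divide by $D-\tau$ and integrate over $[s,D)$. Since $D-a_i\ge L_i/2$, each $z_i$ receives a factor of at least $\ln(1/(4\gamma))$. Thus $\sum_iz_i\le\delta\int_s^D(r+b)$, and so $\sum_iB_i\le\int_s^Dw$. This proves the claim.

**Step 2: limiting the rates.** Let $\sigma=(1+\alpha)/2$ and

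$$v_t=\max_{0\le s\le t}\Big(\frac1{t-s+1}\sum_{j=s}^tw_j^\sigma\Big)^{1/\sigma}.$$

This sequence is causal, and $\|v\|\le c\|w\|$ by the maximal inequality on $\ell^{\alpha/\sigma}$. The average of $w^\sigma$ over any real interval ending at $\tau$ is at most $3v(\tau)^\sigma$. Indeed, if the interval meets $j\ge3$ slots, its length is at least $j/3$. Otherwise $w^\sigma\le2v(\tau)^\sigma$ throughout it.

Define $\vartheta$ by $48\vartheta^{1-1/\sigma}=\delta/2$, so that $\vartheta<1/8$, and let $C=4/(\vartheta^2\gamma)$. Feed the service that packet $j$ receives in Step 1 into its own fluid queue. Serve the queues with total capacity $w+\delta v$, giving priority to smaller $L_j$ and breaking ties in a fixed order. Queue $j$ is offered the smaller of $C\rho_j$ and the capacity left by the queues of higher priority. The outputs form the new schedule.

We claim that queue $i$ is empty at $\tau_1=e_i+\gamma L_i$. Suppose it is not, and consider only queue $i$ and the queues of higher priority. Let $V(\tau)$ be their total content. Let $\mathcal G$ be the set of times at which each nonempty one is served at its full rate $C\rho_j$. This set includes all negative times. Outside $\mathcal G$ these queues use the whole capacity. So, almost everywhere,

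$$V'\le w\ \text{ on }\mathcal G,\qquad V'\le-\delta v<0\ \text{ outside }\mathcal G.\tag{6}$$

Here $v>0$ because a nonempty queue has had some input.

If $|\mathcal G\cap[\tau',\tau]|\ge L_i/C$, then each of these queues is empty at some time in $[\tau',\tau]$. Otherwise it would release at least $B_j$ and still be nonempty. In that case $V(\tau)\le\int_{\tau'}^\tau w$. Queue $i$ has no input after $e_i$, so it is nonempty throughout $[e_i,\tau_1]$, and therefore

$$|\mathcal G\cap[e_i,\tau_1]|<L_i/C.\tag{7}$$

Let $F(\tau)=\int_0^\tau(\mathbf 1_{\mathcal G}-\vartheta)$, and let $\tau_0$ maximize $F$ on $(-\infty,\tau_1]$. By (7), $\tau_0\le e_i+L_i/(C\vartheta)$, so $\tau_1-\tau_0\ge\gamma L_i/2$.

Let $\tau_2$ minimize $F(\tau)-\vartheta\tau$ on $[\tau_0,\tau_1]$. This function has slope at least $-2\vartheta$, and it falls by at least $\vartheta(\tau_1-\tau_0)$ over the interval. Hence $\ell:=\tau_2-\tau_0\ge\gamma L_i/4$. The two extremal choices give

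$$|\mathcal G\cap[\tau_0-\vartheta\ell,\tau_0]|\ge\vartheta^2\ell\ge L_i/C,\qquad|\mathcal G\cap[\tau,\tau_2]|\le2\vartheta(\tau_2-\tau)\quad(\tau_0\le\tau\le\tau_2).$$

Put $\mathcal G'=[\tau_0-\vartheta\ell,\tau_0]\cup(\mathcal G\cap[\tau_0,\tau_2])$. The first inequality bounds $V(\tau_0)$, and then (6) yields

$$0\le V(\tau_2)\le\int_{\mathcal G'}w-\delta\int_{[\tau_0,\tau_2]\setminus\mathcal G}v.\tag{8}$$

Let $\ell_j=2^{-j}\ell$, $I_0=[\tau_0-\vartheta\ell,\tau_2-\ell_1)$, and $I_j=[\tau_2-\ell_j,\tau_2-\ell_{j+1})$ for $j\ge1$. The second inequality gives $|\mathcal G'\cap I_j|\le3\vartheta\ell_j$ and $|I_{j+1}\setminus\mathcal G|\ge\ell_j/8$. For every $\tau\in I_{j+1}$ we have $\int_{I_j}w^\sigma\le6\ell_jv(\tau)^\sigma$. By Hölder's inequality,

$$\int_{\mathcal G'\cap I_j}w\le6\vartheta^{1-1/\sigma}\ell_j\inf_{I_{j+1}}v\le\frac\delta2\int_{I_{j+1}\setminus\mathcal G}v.$$

Summing over $j$ makes the right side of (8) negative. This contradiction proves the claim.

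**Step 3: the cost.** Let $x^*_{i,t}$ be the output of queue $i$ during slot $t$. Nothing is observed inside a slot, so $x^*$ is causal. It is at most $C\rho_i$, and it vanishes when $d_i-t\le\gamma L_i$.

The rate of each user has grown by at most $\delta(r+b)+\delta v$, which has norm at most $c\delta Z$. Choose $\delta=1/(cQ)$ with $c$ large. By (2), the cost grows by at most $\varepsilon Z^\alpha/4$. Finally, $1/\gamma\le C$ and $\log_2C\le cQ^\beta$. □

## Appendix C: Proof of Theorem 2

Causality and feasibility follow from Definition 3.

**Step 1: lag samples.** Suppose $|y_j|\le1/j$. In $\sum_j(\omega_j-1)y_j$, the blocks contribute independent centered terms bounded by $2/n$, and singleton blocks contribute zero. Hoeffding's inequality gives

$$\Big(\mathbb E\Big|\sum_j(\omega_j-1)y_j\Big|^\alpha\Big)^{1/\alpha}\le c\sqrt{\lambda/n}\le c\,2^{-m}\eta.\tag{9}$$

Next, for a fixed sequence $p\ge0$, put $\tilde p_t=\max_{N\le\Delta}N^{-1}\sum_{j\le N}\omega_jp_{t+j}$. We claim that

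$$\mathbb E\sum_t\tilde p_t^\beta\le c\sum_tp_t^\beta.\tag{10}$$

For a power of two $N\le2\Delta$, let $X_N(t)$ be $N^{-1}\sum_j\omega_jp_{t+j}$, summed over the blocks that start at or before $N$. Then $\tilde p_t\le2\max_NX_N(t)$ and $\mathbb EX_N(t)\le3Mp_t$.

Write $X_N-\mathbb EX_N=\sum_Iw_IY_I$, where $I$ runs over the nonsingleton blocks involved, $w_I=|I|/N$, and $Y_I$ is the centered value of $p$ at the picked element. Then $w_I\le1/n$ and $\sum_Iw_I\le2$. The Marcinkiewicz–Zygmund inequality gives

$$\mathbb E\Big|\sum_Iw_IY_I\Big|^\beta\le c\,\mathbb E\Big(\sum_Iw_I^2Y_I^2\Big)^{\beta/2}\le c\,n^{1-\nu}\sum_Iw_I\,\mathbb E|Y_I|^\beta.$$

The last step uses subadditivity if $\beta\le2$ and Jensen's inequality if $\beta>2$. Sum over $t$ and over the at most $\lambda$ values of $N$. Since $\lambda n^{1-\nu}\le1$, (10) follows.

**Step 2: the potential.** Differentiation gives $|\nabla\Psi_t(\theta)|^*_t=|\theta|_t^{\beta-1}$. By Hölder's inequality, the second derivative of $\Psi_t$ at $\theta\ne0$ in direction $y$ is at most $(m+\beta)|\theta|_t^{\beta-2}|y|_t^2$. Hence

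$$\Psi_t(\theta+y)\le\Psi_t(\theta)+\langle\nabla\Psi_t(\theta),y\rangle+cm\,(|\theta|_t+|y|_t)^{\beta-\nu}|y|_t^\nu.\tag{11}$$

For $|y|_t\le|\theta|_t/2$ this is Taylor's formula. Otherwise the first three terms are each at most $c|y|_t^\beta$ in absolute value.

**Step 3: one iteration.** From now on, $\langle\cdot,\cdot\rangle$ sums over packets and slots of the true path and takes the expectation. Let

$$Y_k=Z^\alpha+\mathbb E\sum_t\Psi_t(\theta^k_t).$$

Since $\sum_i|u_i|\le|u|^*_t$, we have $\|u^k\|\le cY_k^{1/\alpha}$. In (3), $|u^k_{i,s}|$ is spread with at most twice its average density over $\{s,\dots,d_i-1\}$. Lemma 1 therefore gives $\|x(u^k)\|\le cY_k^{1/\alpha}$.

Evaluate $\hat x$, $\pi$ and $g$ along the true path. The control $u^k$ is bounded and independent of $\omega^k$, and $n_{i,s-j}\ge j$. So (9) and Minkowski's inequality give

$$\|\hat x-x(u^k)\|\le c\eta\|A\|\le c\eta Z.$$

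Put $p_t=\Gamma(\sum_i|\hat x_{i,t}|+b)^{\alpha-1}$ for $0\le t<T$, and $p_t=0$ otherwise. Then $0\le\pi_{i,t}\le p_t$ and $\|p\|_\beta\le c\Gamma Y_k^{1/\beta}$. As $\tilde\omega^k$ is independent of $p$, (10) gives

$$\big\|\max_i|g_{i,\cdot}|\big\|_\beta\le c\Gamma Y_k^{1/\beta}.\tag{12}$$

Let $v$ be $0$ or $u^*$. The array $\pi$ is a subgradient at $\hat x$ of the energy of the positive part. Averaging over $\tilde\omega^k$, exchanging the sums in (3), and using (2), we obtain

$$\langle g,u^k-v\rangle=\langle\pi,x(u^k)-x(v)\rangle\ge\Phi(u^k)-\Phi(v)-c\Gamma\eta Y_k.\tag{13}$$

Now condition on the lag samples and on all the extensions $h[j]$ with $j<k$, regarded as drawn in advance. This fixes $u^k$ as a function of the history. Given the true history $h$ up to slot $t$, the extension $h[k]$ has the same law as the true continuation. The left sides of (12) and (13) are determined by sums of single-slot expectations. Both inequalities therefore remain true when each $g_{\cdot,t}$ is evaluated along $h[k]$, as in the algorithm.

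Coordinatewise, $G^k_i(z^k_i-v_i)\ge g_i(u^k_i-v_i)$. If the coordinate is not masked, the difference is $g_i(z_i^k-u_i^k)\ge0$. If it is masked, then $u^k_i$ is an endpoint of the clipping interval, so $u^k_i-v_i$ is zero or has the sign of $z^k_i-u^k_i$. The right side is then nonpositive.

Apply (11) with $y=-\eta G^k$, and bound the remainder by Hölder's inequality and (12). Since $\eta^2\Gamma\le(\eta\Gamma)^\nu\le1$, we get

$$Y_{k+1}-Y_k\le\eta\big(\Phi(v)-\Phi(u^k)\big)+\langle\theta^{k+1}-\theta^k,v\rangle+\zeta Y_k,\qquad\zeta=cm(\eta\Gamma)^\nu.\tag{14}$$

**Step 4: summation.** The choice of $K$ gives $K\zeta\le1/(H\Gamma)\le1$. First take $v=0$ in (14). Since $\Phi(0)\le c\Gamma Z^\alpha$ and $Y_1=Z^\alpha$, induction gives $Y_k\le cH\Gamma Z^\alpha$ for $k\le K+1$. In particular, all the expectations above are finite.

Now take $v=u^*$ and sum over $k$. By Young's inequality and Lemma 3,

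$$\langle\theta^{K+1},u^*\rangle\le Y_{K+1}-Y_1+cm^\alpha Z^\alpha.$$

Also $\zeta\sum_{k\le K}Y_k\le cZ^\alpha$. By convexity,

$$\Phi(\bar u)-\Phi(u^*)\le\frac{cm^\alpha Z^\alpha}{K\eta}\le\frac\varepsilon2Z^\alpha.$$

Since $\Phi(u^*)=J(x^*)$, Theorem 1 gives (4).

**Step 5: complexity.** To compute $\theta^{k+1}(h)$, we need $\hat x$ in at most $S+1$ slots. Each of these needs $u^k$ in at most $S+1$ slots. Thus there are at most $(S+1)^2$ recursive calls, one simulator call, and $O(U\Delta^2S^2)$ other operations. The recursion has depth at most $K$, and $S+1\le\lambda^{\mathrm{poly}(Q)}$. The sums in $x(\bar u)$ are updated with $O(U\Delta^2)$ operations per slot. □

## Appendix D: Proof of Theorem 3

**Part (a).** Let $j\ge3$ be an integer, to be chosen below, and put

$$a=\bar r+\ln\Lambda+1,\qquad R=ja+\ln\Lambda,\qquad\Pi=(1+R)e^R.$$

Define convex functions $\hat f_t\le\tilde f_t\le f_t$, vanishing at $0$, by

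$$\hat f_t'(r)=\min(N_te^r,\Pi),\qquad\tilde f_t'(r)=\min\big(N_te^r,\Pi(1+r)\big).$$

The function $\tilde f_t$ satisfies (1) with $\alpha=2$, $\Gamma=\Pi$ and $b=1$. If $\Lambda=1$, we use $\tilde f_t(r)-r$ instead. It satisfies (1) with $\Gamma=2\Pi$ and $b=0$, and the subtracted term has the same total for all schedules.

Algorithm 1 thus yields a schedule whose $\tilde f$-cost, and hence $\hat f$-cost, is at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon T$. The last term is absent if $\Lambda=1$. We convert this schedule causally into one whose true energy is at most $1+\varepsilon$ times that $\hat f$-cost. Rescaling $\varepsilon$ then proves (a).

First apply Lemma 2 to $\hat f$ with $\varphi(r)=\Lambda e^r$. Choose $\psi$ so that $y\psi(y)$ equals $ye^y$ up to $R$ and follows its tangent afterwards. Then $e^{\min(y,R)}\le\psi(y)\le\min(e^y,\Pi)$. Call the resulting rate $r$. Whenever $r(\tau)<ja$, the arrived and unsent data due by $D$ amount to at most

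$$(r(\tau)+\ln\Lambda)(D-\tau).\tag{15}$$

Next let $R_t=\ln(\Pi/N_t)\ge ja$, and pass $r$ through a buffer:

$$q_0=0,\qquad r'_t=\min(R_t,r_t+q_t),\qquad q_{t+1}=q_t+r_t-r'_t.$$

The slope of $\hat f_t$ is at most $\Pi$, and equals $\Pi$ beyond $R_t$. Hence $f_t(r'_t)=\hat f_t(r'_t)\le\hat f_t(r_t)+\Pi(r'_t-r_t)$. Summing gives $\sum_tf_t(r'_t)\le\sum_t\hat f_t(r_t)$.

The final scheduler runs EDF at rate $(1+\delta)r'$, where $\delta=j/(e^{j-2}-1)$. To check feasibility, fix integers $s<D$. If $q$ is positive at every integer in $[s,D]$, then $r'\ge ja\ge\bar r$ throughout the interval, which suffices. Otherwise let $t^*$ be the last integer there with $q_{t^*}=0$. Put

$$z(\tau)=W(s,D)-\int_s^\tau r,\qquad y(\tau)=\frac{z(\tau)}{D-\tau}.$$

The deficit $W(s,D)-\int_s^Dr'$ is at most $z(t^*)-ja(D-t^*)$. Suppose it is positive. Since $z(D)\le0$, we then have $t^*<D$ and $y(t^*)>ja$, whereas $y(s)\le\bar r$.

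Let $\tau_2\le t^*$ be the first time with $y=ja$, and $\tau_1$ the last earlier time with $y=2a$. By (15) and the peak-rate bound on later arrivals, $r\ge\min(y-a,ja)$. So on $[\tau_1,\tau_2]$ we have $r'\ge a$ and

$$\frac{dy}{d\tau}=\frac{y-r}{D-\tau}\le\frac a{D-\tau}.$$

Integration gives $D-\tau_1\ge e^{j-2}(D-\tau_2)$. The deficit is therefore at most

$$z(\tau_2)=ja(D-\tau_2)\le\delta a(\tau_2-\tau_1)\le\delta\int_s^Dr',$$

and EDF meets all deadlines.

Finally, $r'_t\le\ln\Pi$, so $f_t((1+\delta)r'_t)\le(1+\delta)\Pi^\delta f_t(r'_t)$. For fixed $\bar r$ and $\Lambda$, some $j=O(\log(2/\varepsilon))$ makes this factor at most $1+\varepsilon$. Then $\Pi$ is polynomial in $1/\varepsilon$. With packets grouped by deadline, the conversion takes $O(\Delta^2)$ operations per slot.

**Part (b).** Suppose at most $n\ge1$ calls are made. A packet of size $1$ arrives at time $0$ and a packet of size $X$ at time $1$. Both are due at time $2$. Under the first law, $X=0$. Under the second, $X=1+\ln4n$ with probability $1/(2n)$, and $X=0$ otherwise. Let $y$ be the amount deferred to the second slot when all calls return $0$.

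If $\mathbb Ey\le1/4$, convexity shows that the ratio under the first law is at least $(f(1/4)+f(3/4))/(2f(1/2))>25/24$.

Under the second law, the expected marginal power in the second slot is at least $2e$, and in the first it is at most $e$. Deferring $y$ therefore costs at least $ey$ more than deferring nothing, which costs at most $3e$. All calls return $0$ with probability at least $1/2$. If $\mathbb Ey>1/4$, the ratio is at least $1+(e/8)/(3e)=25/24$. □

## Appendix E: Proof of Theorem 4

We hide a random walk in the law, and then build packets that reward following it. The independence argument in Step 1 follows an idea of Koehler and Mossel [14]. Step 2 is a version of the three-stack layout of graph subdivisions [15].

**Step 1: the hidden walk.** Let $n$ be large and even, let $D=12n$, and let $q\in[D^2,2D^2]$ be prime. A *state* is a point of $\mathbb Z_q^2$. A step at level $k$ adds $y\cdot(1,\chi)$. Here $y$ is uniform in $\mathbb Z_q$, and the slope $\chi$ is uniform in $\{1,\dots,D\}$ for odd $k$ and in $\{D+1,\dots,2D\}$ for even $k$. Let $\mathcal N_k(s)$ be the set of possible results from $s$. Two properties hold.

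- Two consecutive steps produce a uniform state, because their directions are linearly independent.
- If $s'\ne s$, a step from $s$ lands in $\mathcal N_k(s')$ with probability at most $1/D+D/q\le2/D$. Indeed, at most one line through $s$ contains $s'$, and every other line meets $\mathcal N_k(s')$ in at most $D$ points.

Take a tree of depth $n$ in which each internal node has $2^n$ children. Label the root with one of two fixed distinct states, chosen uniformly. Label each child by an independent step from its parent.

Call the labeling *good* if, for every node at depth $k-1$ and every state $s'$ other than its label, at most a fraction $3/D$ of its children have labels in $\mathcal N_k(s')$. By Hoeffding's inequality, this fails with probability at most $2^{n^2}q^2\exp(-2^{n+1}/D^2)\le0.01$.

We claim that the labels of any set of fewer than $2^{n/2}$ leaves are independent of the root label. Fix their values. Call a node *informative* if the likelihood of the values below it is a nonconstant function of its label. An informative node of height at least two has a child with two informative children. Otherwise each factor of its likelihood would be a multiple of a two-step average, and so constant. By induction, an informative root has at least $2^{n/2}$ observed leaves. This proves the claim.

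**Step 2: the packets.** Build an acyclic network as follows. A source emits two *state edges* of level $0$, one for each possible root label. In stage $k$, each state edge $s$ of level $k-1$ splits into one branch for each $s'\in\mathcal N_k(s)$. All branches for $s'$ then merge into the state edge $s'$ of level $k$. Each state edge of level $n$ ends in its own sink.

Lay this network out in time on three stacks, one per user, with one operation per slot:

- the source pushes onto two stacks;
- a split pops one stack and pushes onto the other two;
- a merge pops two stacks and pushes onto the third;
- a move pops one stack and pushes onto another, subdividing an edge;
- a sink pops one stack.

Linearly many moves bring any two current edges to the tops of different stacks. Hence the stages can be laid out in order in $n^{O(1)}$ slots, followed by the sinks. Insert $n$ idle slots before each stage.

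Every edge of the subdivided network becomes a packet of its stack's user, living from its push slot through its pop slot. Number the packets $1,\dots,N$ in order of arrival, and give each the size $\sigma=1/(6N+7)$.

The observations follow a uniformly random path from the root to a leaf, with labels $s_0,\dots,s_n$. Define the *target* $m_t$ to be $1$ at the source and at the sink of $s_n$. In every other slot, let it be the number of pushes. Set

$$\gamma_{l,t}=\begin{cases}\sigma(6j-m_t)&\text{if packet }j\text{ of user }l\text{ is pushed or popped in slot }t,\\ \sigma(6N+6)&\text{otherwise.}\end{cases}$$

In the idle slots before stage $k$, add $0$ or $\sigma$ to these coefficients to announce the $n$ bits of the next child. Each labeling thus defines a law, and only leaf labels are ever observed.

**Step 3: the energy.** Given a schedule, postpone to its pop slot all service that a packet receives strictly between its push and pop slots. In the new schedule, the marginal cost of packet $j$ in its pop slot is at most $\sigma(6j+3)$. In an intermediate slot it is at least $\sigma(6j+4)$, because a packet of the same user that is pushed or popped there arrived after $j$. By convexity, the postponement did not increase the energy.

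Let $y_j\in[0,1]$ be the fraction of packet $j$ not sent in its push slot, and regard it as the flow on that edge. Put $e_t=r_t/\sigma-m_t$. This equals inflow minus outflow at an ordinary vertex, $1$ minus outflow at the source, and inflow minus $m_t$ at a sink. The energy is

$$\sigma^2\Big(\sum_j6j-\frac12\sum_tm_t^2\Big)+\frac{\sigma^2}2\sum_te_t^2.$$

The first term is a constant at most $1$. A scheduler that knows the labeling routes one unit along $s_0,\dots,s_n$ and makes every $e_t$ zero. So the first term equals $\mathrm{OPT}$.

Let $E=\sum_t|e_t|$, and let $y_{k,s}$ be the flow on state edge $s$ at the end of stage $k$. Summing imbalances gives $\sum_sy_{k,s}\le1+E$. In each stage $k$, sum them also over the vertices from which the edge $s_k$ is reachable. Together with the sink of $s_n$, this gives

$$1\le y_{0,s_0}+\sum_{k=1}^n\sum_{s\ne s_{k-1}}y_{k-1,s}\,\mathbf 1\{s_k\in\mathcal N_k(s)\}+E.\tag{16}$$

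**Step 4: few calls.** Suppose fewer than $2^{n/2}$ calls are made in the first slot. Each call reveals at most one leaf label, and we may give the scheduler that whole label. The probability of any adaptive transcript depends on the root only through the likelihood of the revealed labels. By Step 1, the first decision is independent of $s_0$. Hence $\mathbb Ey_{0,s_0}\le(1+\mathbb EE)/2$, where the expectation includes the labeling.

The flows $y_{k-1,s}$ are fixed before the $k$-th child is announced, and that child is uniform. Multiply (16) by the indicator of a good labeling and take expectations:

$$0.99\le\Big(\frac12+\frac{3n}D\Big)(1+\mathbb EE)+\mathbb EE.$$

Thus $\mathbb EE\ge1/8$. By the Cauchy–Schwarz inequality, the expected energy exceeds $\mathrm{OPT}$ by at least $\sigma^2/(128T)$ for some labeling.

Both $T$ and $1/\sigma$ are $n^{O(1)}$. We may therefore take $n$ to be about a small fixed power of $1/\varepsilon$, so that $\sigma^2/(128T)>\varepsilon(1+T)$. Then $T\le1/\varepsilon$, and (4) fails. □
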